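\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\Set}{\mathcal{S}}
\newcommand{\SCERT}{\mathsf{SCERT}}
\newcommand{\CQn}{CQ$^{\neq}$}
\newcommand{\UCQn}{UCQ$^{\neq}$}
\newcommand{\Next}{\rel{Next}}
\newcommand{\Seek}{\rel{Seek}}
\newcommand{\Role}{\rel{Role}}
\newcommand{\Fail}{\rel{Fail}}
\newcommand{\Tup}{\rel{Tup}}
\newcommand{\Cpy}{\rel{Copy}}

\title{Querying Guarded Data Exchange Settings:\\ A Finite Preservation Theorem Beyond Positive Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

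\begin{abstract}
Supported solutions give a meaning to arbitrary first-order queries in data exchange. Under weakly-acyclic dependencies these solutions are small, which puts query answering in coNP. Under guarded dependencies they can be arbitrarily large, and it depends on the query whether a small counterexample exists.

We characterize the Boolean, constant-free first-order queries that have counterexamples of linear size in every setting made of guarded TGDs. They are exactly the unions of conjunctive queries with inequalities that satisfy a local finiteness condition. The main tool is a preservation theorem that extends Rossman's: over finite instances, a first-order sentence is a Boolean combination of conjunctive queries with inequalities if and only if its value never changes when a fresh petal is added to a sunflower that has enough petals for their size. We also show that every non-monotone query is undecidable in some guarded setting. For $\exists^*\forall^*$ queries whose negation is preserved under disjoint unions, we obtain a dichotomy: query answering is either in coNP for every guarded setting, or undecidable for a fixed one.
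\end{abstract}

\noindent\textbf{Keywords:} Data Exchange, Supported Solutions, Guarded TGDs, Preservation Theorems

\tableofcontents

\section{Introduction}

In data exchange, a source database is translated into a target database according to a set of dependencies, typically tuple-generating dependencies (TGDs). Many target instances, called solutions, satisfy the dependencies, and a query is certain if it holds in all of them~\citep{FKMP05}. This works well for positive queries. For queries with negation it does not, because solutions may contain facts that nothing justifies. Several closed-world semantics address this problem~\citep{HLS11,Her11}.

\citet{CGMT23} proposed \emph{supported solutions}. One chooses witnesses for the existential variables, and keeps only the facts that these choices force. They proved that this semantics agrees with the classical one on positive queries, that it is undecidable in general, and that it is in coNP for weakly-acyclic settings. The last result holds because all supported solutions then have polynomial size.

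A single cyclic foreign key destroys that bound. The standard language for cyclic dependencies is that of \emph{guarded} TGDs, under which positive queries stay decidable~\citep{CGK13,BGO14}. We ask how far beyond positive queries one can go. For which first-order queries is it true, in every guarded setting, that a query which is not certain fails in a small solution? The answer cannot be read off the operators that the query uses.

\begin{example}\label{ex:intro}
Suppose the target stores where people live. The query
\[
Q_1=\exists x,y,z\;\rel{Lives}(x,y)\wedge\rel{Lives}(x,z)\wedge y\neq z
\]
asks whether somebody has two cities. The query
\[
Q_2=Q_1\vee\exists x,y,z\;\rel{Lives}(x,y)\wedge\rel{Lives}(y,z)
\]
also reports a city that is recorded as a person. Both use the same unguarded inequality. We will see that $Q_1$ is undecidable in some guarded setting, while $Q_2$ has linear-size counterexamples, and is in coNP, in all of them.
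\end{example}

To treat all first-order queries, we must pass from the behavior of a query to its syntax, and so we need a preservation theorem. Solutions are finite, and most preservation theorems fail over finite structures~\citep{Tait59}. In particular, a monotone first-order query need not be a union of conjunctive queries with inequalities~\citep{AG94}. The notable exception is the theorem of \citet{Ros08}, by which the first-order queries preserved under homomorphisms are the positive ones. That theorem ends where our question begins.

Our first result extends it. Call a query \emph{stable} if, once an instance contains enough disjoint copies of a piece around a common kernel, adding a fresh copy does not change the answer. What counts as enough may depend on the size of the piece. All queries below are Boolean and constant-free.

\begin{itemize}
\item A first-order query is stable iff it is a Boolean combination of conjunctive queries with inequalities. It is stable and monotone iff it is a union of such queries (Theorem~\ref{thm:pres}). The proof is self-contained, and Rossman's theorem follows from it.

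\item A first-order query has linear-size counterexamples in every guarded setting iff it is a \emph{locally finite} union of conjunctive queries with inequalities (Theorem~\ref{thm:main}). Its supported certain answers are then in coNP. No assumption is made on the quantifier prefix.

\item Every non-monotone query is undecidable in some guarded setting (Theorem~\ref{thm:nonmono}). So is every connected union of conjunctive queries with inequalities that is not locally finite (Theorem~\ref{thm:undec}). For connected $\exists^*\forall^*$ queries, this gives a dichotomy between coNP and undecidability (Corollary~\ref{cor:dich}).
\end{itemize}

Local finiteness is a finite form of a condition that \citet{CSS99} introduced to study universal graphs. Through this link, searching the target for two triangles that share exactly one vertex is always in coNP, whereas searching it for a simple $4$-cycle can be undecidable.

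\section{Preliminaries}

\noindent\textbf{Basics.}
An \emph{instance} $J$ is a finite set of facts, and $\dom(J)$ is its set of terms. An \emph{embedding} of $W$ in $J$ is an injection $h:\dom(W)\to\dom(J)$ with $h(W)\subseteq J$. It need not fix constants. If $h$ is the identity on $X\cap\dom(W)$, then $h(W)$ is a \emph{copy of $W$ over $X$}, and the terms in $h(\dom(W)\setminus X)$ are its \emph{free terms}. We write $J+_XW$ for the result of adding to $J$ a copy of $W$ over $X$ whose free terms are all fresh.

\smallskip\noindent\textbf{Queries.}
A \emph{query} $Q$ is a constant-free first-order sentence over a finite schema $\sigma$ of relations of positive arity. It is evaluated on the $\sigma$-facts of an instance, under the active domain semantics. We identify queries that agree on all (finite) instances. An instance that falsifies $Q$ is \emph{$Q$-free}. The query is \emph{monotone} if subsets of $Q$-free instances are $Q$-free. It is \emph{connected} if the union of two $Q$-free instances with disjoint domains is $Q$-free.

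A \CQn{} is an existentially quantified conjunction of atoms and inequalities, and a \UCQn{} is a finite disjunction of these. Empty conjunctions and disjunctions are allowed. The statement ``$W$ embeds in the instance'' is a \CQn. Hence a monotone query is a \UCQn{} iff each of its models contains a model of bounded size.

\smallskip\noindent\textbf{Data Exchange Settings.}
A TGD has the form $\varphi(\bar x,\bar y)\to\exists\bar z\,\psi(\bar y,\bar z)$, where the body $\varphi$ and the head $\psi$ are nonempty conjunctions of atoms. The tuple $\bar y$ of shared variables is its \emph{frontier}. The TGD is \emph{guarded} if one body atom contains all the body variables. It is \emph{frontier-guarded} if one body atom contains the frontier~\citep{BLMS11}.

A \emph{setting} $\Set$ consists of disjoint source and target schemas, and finite sets of source-to-target TGDs and target TGDs. The target schema contains $\sigma$. Our settings have no equality-generating dependencies. A setting is \emph{guarded} if all its TGDs are. A \emph{solution} of a source instance $I$ is a target instance $J$ such that $I\cup J$ satisfies all the TGDs.

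\smallskip\noindent\textbf{Supported Solutions.}
These notions are from \citet{CGMT23}. An \emph{ex-choice} $\gamma$ assigns to each TGD $\rho$, and each tuple $\bar t$ of constants for its frontier, a tuple $\gamma(\rho,\bar t)$ of constants for its existential variables. Starting from $I$, add $\psi(\bar t,\gamma(\rho,\bar t))$ whenever the body of $\rho$ matches with frontier $\bar t$. If the set of target facts so obtained is finite, it is a \emph{supported solution} of $I$. For fixed $\Set$ and $Q$ we study the following problem.

\begin{center}
\fbox{\begin{tabular}{ll}
{\small PROBLEM}: & $\SCERT(\Set,Q)$\\
{\small INPUT}: & A source instance $I$.\\
{\small QUESTION}: & Does $Q$ hold in every supported solution of $I$?
\end{tabular}}
\end{center}

A \emph{counterexample} for $I$ is a $Q$-free supported solution. The query $Q$ has \emph{linear counterexamples in $\Set$} if there is $c$ such that every $I$ with a counterexample has one with at most $c(|I|+1)$ facts. This property makes $\SCERT(\Set,Q)$ decidable, by exhaustive search.

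Every solution, with its nulls renamed to fresh constants, contains a supported solution: let $\gamma$ pick its witnesses in the given solution. So, for monotone $Q$, every $Q$-free solution yields a counterexample that is no larger. We use this without further mention. It also shows that our results on monotone queries hold for classical certain answers.

\section{Preservation for Queries with Inequalities}\label{sec:pres}

In this section all instances are over $\sigma$. Let $X\subsetneq\dom(W)$. An \emph{$N$-sunflower of $(W,X)$} in $J$ consists of $N$ copies of $W$ over $X$ in $J$ whose sets of free terms are pairwise disjoint. The set $X$ is its \emph{kernel}. The free terms may occur in any other facts of $J$.

\begin{definition}[Stability]
A query $Q$ is \emph{stable} if for every $w$ there is a number $N_Q(w)\geq1$ with the following property. If $W$ has at most $w$ terms and $J$ contains an $N_Q(w)$-sunflower of $(W,X)$, then $J$ and $J+_XW$ agree on $Q$.
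\end{definition}

\begin{theorem}\label{thm:pres}
A query is stable iff it is a Boolean combination of \CQn s. It is stable and monotone iff it is a \UCQn.
\end{theorem}

A query preserved under arbitrary fact-preserving maps is monotone, and it is stable with $N_Q(w)=1$. The inequalities can then be dropped from its \UCQn. This gives the finite homomorphism preservation theorem.

As in \citet{Ros08}, we enlarge two instances that contain the same small patterns until first-order logic cannot tell them apart. There are two difficulties. The enlargement must be finite, so its last layer cannot be saturated. Also, only pieces that occur often may be copied, so rare terms must be matched exactly. We deal with rare terms first.

\smallskip\noindent\textbf{Good maps.}
Let $f$ be a partial injection from $\dom(A)$ to $\dom(B)$. It is \emph{$t$-forward} if, for every $F\subseteq A$ with at most $t$ terms, $f$ extends to an injection $g:\dom(f)\cup\dom(F)\to\dom(B)$ with $g(F)\subseteq B$. It is \emph{$t$-good} if both $f$ and $f^{-1}$ are $t$-forward. Both properties pass to restrictions, and to compositions of maps whose range and domain match.

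A \emph{$t$-witness} for $P\subseteq\dom(A)$ is an instance $V\subseteq A$ with $P\subseteq\dom(V)$ such that the identity on $P$ is $t$-forward from $A$ to $V$. If $g$ embeds $V$ in $B$, then $g|_P$ is $t$-forward from $A$ to $B$. There is a bound $\omega(p,t)$ such that every set of at most $p$ terms has a $t$-witness with at most $\omega(p,t)$ terms. Indeed, take one fact for each term of $P$, and one subinstance with at most $t$ terms from each isomorphism type over $P$.

A \emph{hitting set} of a family of sets is a set that meets all its members. The following fact is standard.

\begin{lemma}\label{lem:hit}
A family $\mathcal H$ of sets of size at most $v$ has a subfamily $\mathcal H^0$, with at most $1+v+\dots+v^r$ members, that has the same hitting sets of size at most $r$.
\end{lemma}
\begin{proof}
Build a tree of sets, with root $\emptyset$. If a node $Z$ misses some member of $\mathcal H$, put one such member $H$ in $\mathcal H^0$. If also $|Z|<r$, give $Z$ the children $Z\cup\{x\}$ for $x\in H$. Given a hitting set $Z^*$ of $\mathcal H^0$ of size at most $r$, we can descend through subsets of $Z^*$ until we reach a node that hits $\mathcal H$.
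\end{proof}

The next lemma extends a good map to the rare terms of a piece, so that the rest of the piece occurs often.

\begin{lemma}\label{lem:rare}
For all $k,v,t,N$ there is $T$ with the following property. Let $f$ be $T$-good from $A$ to $B$, with $|\dom(f)|\leq k$, and let $U\subseteq A$ have at most $v$ terms. Then $f$ has a $t$-good extension $f'$ such that $A$ contains $N$ copies of $U$ over $\dom(f')$ whose sets of free terms are pairwise disjoint (and possibly empty).
\end{lemma}
\begin{proof}
Let $D=\dom(f)$. We use induction on $j=|\dom(U)\setminus D|$, for all $k$ at once. If the required copies exist for $f'=f$, as they do when $j=0$, any $T\geq t$ works. Assume they do not, and let $T'$ be the bound for $j-1$ and $k+1$. It suffices to extend $f$ by one term of $U$ to a $T'$-good map.

Consider the injections $D\cup\dom(U)\to\dom(A)$ that fix $D$ and map $U$ into $A$. Let $\mathcal H_A$ be the family of images of $\dom(U)\setminus D$ under them. Define $\mathcal H_B$ in the same way, using injections into $\dom(B)$ that extend $f$. The union of a maximal disjoint subfamily of $\mathcal H_A$ is a hitting set of size at most $r=Nv$.

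Let $S_A$ be the union of those minimum-size hitting sets of $\mathcal H_A$ that have at most $r$ elements. It lies in $\bigcup\mathcal H_A^0$, with $\mathcal H_A^0$ as in Lemma~\ref{lem:hit}, so its size is bounded. Let $V_A\subseteq A$ consist of one image of $U$ for each member of $\mathcal H_A^0$, and a $T'$-witness for $D\cup S_A$. Define $S_B$ and $V_B$ symmetrically. Take $T$ to be a bound on the number of terms of $V_A$ and $V_B$. Then $f$ extends to an embedding $g$ of $V_A$ in $B$, and $f^{-1}$ extends to an embedding $g'$ of $V_B$ in $A$.

If $Z$ hits $\mathcal H_B$ and $|Z|\leq r$, then $g^{-1}(Z)$ hits $\mathcal H_A^0$, and hence $\mathcal H_A$. The symmetric statement holds for $g'$. So the minimum hitting sets of the two families have the same size, and each one of $\mathcal H_B$ is the image under $g$ of one of $\mathcal H_A$. Thus $S_B\subseteq g(S_A)$, and likewise $S_A\subseteq g'(S_B)$. By counting, both inclusions are equalities.

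Let $g_1$ and $g_2$ be the restrictions of $g$ to $D\cup S_A$ and of $g'$ to $f(D)\cup S_B$. They are $T'$-forward bijections between these two sets. The permutation $\pi=g_2g_1$ is $T'$-forward, and so is $\pi^{-1}$, which is a power of $\pi$. Therefore $g_1^{-1}=\pi^{-1}g_2$ is $T'$-forward, and $g_1$ is $T'$-good. Finally, $\dom(U)\setminus D$ belongs to $\mathcal H_A$, so it contains some $y\in S_A$. Restrict $g_1$ to $D\cup\{y\}$.
\end{proof}

\smallskip\noindent\textbf{Adding one layer.}
Fix $N>w\geq1$. We need a notion of ``occurring often'' that is not affected by the copies we add.

\begin{definition}[Abundance]
Let $W$ have at most $w$ terms, and let $X\subsetneq\dom(W)$. The pair $(W,X)$ is \emph{abundant} in $A$ if, for every $W'\subseteq W$ and every set $Z$ of at most $N-|\dom(W')|$ terms, $A$ contains a copy of $W'$ over $X$ with no free term in $Z$.
\end{definition}

Abundance is preserved by embeddings. Applying Lemma~\ref{lem:hit} to each $W'$ gives a bound $L\geq1$, depending only on $\sigma,w,N$, such that an abundant pair is already abundant in a subinstance with at most $L$ terms. We call that subinstance a \emph{certificate}. Its domain contains $X$. Choosing copies greedily also shows that an abundant pair has a $\lfloor N/w\rfloor$-sunflower.

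A \emph{shape} is a pair $(W,\bar x)$, where $W$ has at most $w$ terms and $\bar x$ lists a proper subset of $\dom(W)$ without repetitions. Fix one shape of each isomorphism type. The instance $\Xi A$ is obtained from $A$ as follows. For each shape $s$, and each repetition-free tuple $\bar a$ such that $s$ with kernel $\bar a$ is abundant in $A$, add $w+1$ copies of $s$ with kernel $\bar a$ and fresh free terms. We call these copies \emph{petals}, and name them $(s,\bar a,i)$ for $0\leq i\leq w$. A set or instance \emph{meets} a petal if it contains one of its fresh terms.

If $f$ is $L$-good from $A$ to $B$, then $\Xi f$ is the extension of $f$ that maps each petal $(s,\bar a,i)$ with $\bar a\subseteq\dom(f)$ termwise to $(s,f(\bar a),i)$. The \emph{support} of $P\subseteq\dom(\Xi A)$ consists of $P\cap\dom(A)$ and the kernels of the petals that $P$ meets. It has at most $w|P|$ terms. The map $\Xi f$ is defined on $P$ iff $f$ is defined on the support of $P$, and its values on $P$ depend only on the values of $f$ there.

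For $F\subseteq\Xi A$, let $F^\flat\subseteq A$ consist of $F\cap A$ and a certificate for each petal that $F$ meets. It has at most $L\,|\dom(F)|$ terms. An embedding $g$ of $F^\flat$ in $B$ \emph{lifts} to an embedding of $F$ in $\Xi B$, which sends $(s,\bar a,i)$ to $(s,g(\bar a),i)$.

\begin{lemma}\label{lem:layer}
The following hold.
\begin{enumerate}
\item If $t\geq1$ and $f$ is $tL$-good, then $\Xi f$ is $t$-good.
\item Let $W$ have at most $w$ terms, and let $X\subseteq\dom(A)$. If $\Xi A$ contains an $N$-sunflower of $(W,X)$, then $(W,X)$ is abundant in $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item~1, let $F\subseteq\Xi A$ have at most $t$ terms. Extend $f$ injectively so that it embeds $F^\flat$, and lift. The lift and $\Xi f$ together form an injection. The same argument applies to $f^{-1}$.

For Item~2, take a nonempty $W'\subseteq W$ and a set $Z$ with $|Z|\leq N-|\dom(W')|<N$. The sunflower provides a copy $F\subseteq\Xi A$ of $W'$ over $X$ with no free term in $Z$. Suppose $F$ meets a petal, and let $F'$ be the set of facts of $F$ that contain a fresh term of that petal. The set $Z'=Z\cup(\dom(F)\setminus\dom(F'))$ has at most $N-|\dom(F')|$ elements. Since the petal comes from an abundant pair, we can replace $F'$ by a copy in $A$, over the kernel of the petal, with no free term in $Z'$. The result is again a copy of $W'$ over $X$ with no free term in $Z$, and it meets fewer petals. Repeating this gives a copy in $A$.
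\end{proof}

The next lemma is the central step. The set $P$ in it may meet the petals themselves, so one layer answers requests about its own terms. This is why finitely many layers will suffice.

\begin{lemma}\label{lem:ext}
Let $p,t\geq1$, let $w=\omega(p,t)$, and let $N>w$. There is $T\geq tL$ with the following property. If $f$ is $T$-good from $A$ to $B$, and $P\subseteq\dom(\Xi A)$ has at most $p$ terms, then some $t$-good map from $\Xi A$ to $\Xi B$ has domain $P$ and agrees with $\Xi f$ on $P\cap\dom(\Xi f)$.
\end{lemma}
\begin{proof}
Restrict $f$ to the support of $P\cap\dom(\Xi f)$, which has at most $pw$ terms. In $\Xi A$, take a $t$-witness $V$ for $P$ with at most $w$ terms, and a $t$-witness $V^+\supseteq V$ for $\dom(V)$ of bounded size. Apply Lemma~\ref{lem:rare} to $U=(V^+)^\flat$, asking for a $tL$-good extension $f'$ and for $N$ copies. This determines $T$. Put $E=\dom(\Xi f')$.

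The $N$ copies lift to embeddings $\beta_1,\dots,\beta_N$ of $V^+$ in $\Xi A$ that fix $\dom(V^+)\cap E$. Their images of $\dom(V^+)\setminus E$ are pairwise disjoint. For terms of $A$ this is given. A petal with fresh terms outside $E$ has a kernel term outside $\dom(f')$, and the image of that term in one copy of $U$ occurs in no other copy. So different $\beta_i$ send such petals to different petals.

Let $O=\dom(V)\cap E$. If $O=\dom(V)$, the restriction of $\Xi f'$ to $P$ is as required, by Lemma~\ref{lem:layer}. Otherwise, let $W$ be the set of facts of $V$ with a term outside $O$, and let $X=\dom(W)\cap O$. A fact that contains a fresh term belonging to $E$ has all its terms in $E$. Hence $X\subseteq\dom(f')$. The maps $\beta_i$ give an $N$-sunflower of $(W,X)$ in $\Xi A$, so $(W,X)$ is abundant in $A$.

Thus $\Xi A$ has $w+1$ petals that are copies of $W$ over $X$. Choose one whose set $R$ of fresh terms avoids $\dom(V)$. Let $e$ be the embedding of $V$ that fixes $O$ and maps $W$ onto this petal. Its range $O\cup R$ lies in $E$.

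We claim that $e|_P$ is $t$-good from $\Xi A$ to itself. It is $t$-forward because $V$ is a $t$-witness. For the inverse, let $F\subseteq\Xi A$ have at most $t$ terms. Split $F$ into the set $F_1$ of facts with a term in $R$, and the rest $F_2$. Then $F_1\subseteq e(W)$. By the choice of $V^+$, there is an injection $\alpha:\dom(V)\cup\dom(F_2)\to\dom(V^+)$ that fixes $\dom(V)$ and maps $F_2$ into $V^+$. As $N>w$, the range of some $\beta_i$ avoids $\dom(V)\setminus O$. Use $e^{-1}$ on $R$, and $\beta_i\alpha$ on $O\cup\dom(F_2)$. The two parts have disjoint domains and disjoint ranges, and the second fixes $O$. Together they form an injection that extends $(e|_P)^{-1}$ and maps $F$ into $\Xi A$. This proves the claim.

The map $\Xi f'\circ e|_P$ is therefore $t$-good. It agrees with $\Xi f$ on $P\cap\dom(\Xi f)$, because this set lies in $O$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pres}]
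A \CQn{} with at most $v\geq1$ variables is stable with $N_Q(w)=v$. Indeed, a match that uses a fresh term avoids the free terms of one of the $v$ old copies, and can be moved to that copy. Boolean combinations of stable queries are stable.

Conversely, let $Q$ be stable, with quantifier rank at most $n\geq1$. Let $p_0=n$, and let $t_0$ be the largest arity in $\sigma$. For $m=1,\dots,n$, let $\Xi_m$ be the operator with parameters
\[
w_m=\omega(p_{m-1},t_{m-1}),\qquad N_m=w_m\,(N_Q(w_m)+1).
\]
Let $t_m$ be the bound $T$ that Lemma~\ref{lem:ext} gives for $p_{m-1},t_{m-1},N_m$, and let $p_m=w_mp_{m-1}$.

Suppose the empty map from $A$ to $B$ is $t_n$-good. This says that the same instances with at most $t_n$ terms embed in $A$ and in $B$. Put $A_n=A$ and $A_{m-1}=\Xi_mA_m$, and define $B_m$ likewise. Every petal added by $\Xi_m$ extends an $N_Q(w_m)$-sunflower. So $A$ and $A_0$ agree on $Q$, and so do $B$ and $B_0$.

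We show that Duplicator wins the $n$-round Ehrenfeucht--Fra\"iss\'e game on $A_0$ and $B_0$. With $m$ rounds left, she maintains a $t_m$-good map $f_m$ from $A_m$ to $B_m$ such that $\Xi_1\cdots\Xi_mf_m$ contains all the pairs played so far. This iterated map is defined, by Lemma~\ref{lem:layer}. Initially $f_n$ is empty.

Suppose Spoiler plays in $A_0$; the other case is symmetric. Start from the set of all terms played in $A_0$, including the new one, and take supports $m-1$ times. This gives a set $P\subseteq\dom(A_{m-1})$ with $|P|\leq p_{m-1}$. The part of $P$ that comes from earlier moves lies in $\dom(\Xi_mf_m)$. Let $f_{m-1}$ be the map given by Lemma~\ref{lem:ext}. Then $\Xi_1\cdots\Xi_{m-1}f_{m-1}$ contains the earlier pairs and is defined on the new term. Duplicator answers with its value.

At the end, $f_0$ is $t_0$-good, and hence a partial isomorphism. So $A$ and $B$ agree on $Q$. The value of $Q$ thus depends only on which instances with at most $t_n$ terms embed, which makes $Q$ a Boolean combination of \CQn s. Moreover, every model of $Q$ contains a model of bounded size, namely a $t_n$-witness for $\emptyset$. If $Q$ is monotone, it is therefore a \UCQn.
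\end{proof}

\section{Queries with Linear Counterexamples}\label{sec:linear}

We now define the property that separates the two queries of Example~\ref{ex:intro}. It says that an instance can be duplicated around any given terms, at the cost of sharing a bounded number of further terms.

\begin{definition}[Local Finiteness]
A monotone query $Q$ is \emph{locally finite} if for every $k$ there is $\ell$ such that, for every $Q$-free $J$ and every set $A$ of at most $k$ terms, there is $B\supseteq A$ with $|B|\leq\ell$ for which $J+_BJ$ is $Q$-free.

It is \emph{weakly locally finite} if for all $k$ and $w$ there is $\ell$ such that, for all such $J$ and $A$, there is $B\supseteq A$ with $|B|\leq\ell$ for which $J+_BW$ is $Q$-free whenever $W\subseteq J$ has at most $w$ terms.
\end{definition}

\begin{example}
Positive queries are locally finite, with $B=A$. For $Q_2$ of Example~\ref{ex:intro}, add to $A$ the city of each person in $A$. The query $Q_1$ is not locally finite. If $J$ is a long $\rel{Lives}$-path and $A$ contains its first term, then $B$ must contain the whole path.
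\end{example}

\begin{theorem}\label{thm:main}
For every query $Q$, the following are equivalent.
\begin{enumerate}
\item $Q$ has linear counterexamples in every guarded setting.
\item $Q$ is monotone and weakly locally finite.
\item $Q$ is a locally finite \UCQn.
\end{enumerate}
\end{theorem}

We prove $(2)\Rightarrow(3)$ and $(3)\Rightarrow(1)$ here, and $(1)\Rightarrow(2)$ in Section~\ref{sec:lower}. A fixed setting can only create pieces of bounded size, so the lower bound only yields the weak condition. The upper bound needs to duplicate whole solutions. Theorem~\ref{thm:pres} closes this gap.

\begin{lemma}\label{lem:weak}
A monotone, weakly locally finite query is a locally finite \UCQn.
\end{lemma}
\begin{proof}
Given $w$, let $\ell$ be the bound for $k=w$ and $w$. Suppose $W$ has at most $w$ terms and $J$ contains an $(\ell+1)$-sunflower of $(W,X)$. If $J$ satisfies $Q$, so does $J+_XW$. If $J$ is $Q$-free, take the set $B\supseteq X$ of the definition. Some copy $W'$ in the sunflower has no free term in $B$. Then $J+_XW$ is isomorphic to $J+_BW'$, which is $Q$-free. So $Q$ is stable, and it is a \UCQn{} by Theorem~\ref{thm:pres}.

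Every model of $Q$ now contains a model with at most $v$ terms, for some $v$. If $J+_BJ$ satisfies $Q$, then so does $J+_BW$ for some $W\subseteq J$ with at most $v$ terms. So the weak condition for $w=v$ gives local finiteness.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $Q$ be a locally finite \UCQn, and let $\Set$ be a setting whose target TGDs are frontier-guarded. Then $\SCERT(\Set,Q)$ is in \textup{coNP}. If the source-to-target TGDs are guarded, then $Q$ has linear counterexamples in $\Set$.
\end{theorem}
\begin{proof}
Let $J$ be a $Q$-free solution of $I$. List the pairs $(\rho_1,\bar t_1),\dots,(\rho_m,\bar t_m)$ such that the body of the source-to-target TGD $\rho_i$ matches $I$ with frontier $\bar t_i$. The number $m$ is polynomial in $|I|$, and it is linear if these TGDs are guarded. We build a $Q$-free solution of size $O(m)$. Both claims follow, since such a solution can be guessed and checked.

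Let $A_i$ consist of $\bar t_i$ and the constants of $\Set$, and put $J_0=J$. Given a $Q$-free $J_{i-1}\supseteq J$, local finiteness gives $B_i\supseteq A_i$, of size at most a fixed $\ell$, such that $J_i=J_{i-1}+_{B_i}J$ is $Q$-free. We may discard the members of $B_i$ outside $\dom(J)\cup A_i$. Let $P_i$ be the copy of $J$ just added, and let $P=\bigcup_iP_i$. As $P\subseteq J_m$, it is $Q$-free.

The instance $P$ is a solution. The head of $\rho_i$ holds at $\bar t_i$ in $P_i$. Consider a match in $P$ of the body of a target TGD. Its frontier lies in a single fact, and hence in some $P_i$. Mapping every copy back to $J$ gives a match in $J$, where the head is satisfied. The isomorphism from $J$ to $P_i$ carries the witnesses to the original frontier.

Let $r$ bound the quantifier rank of the target TGDs, of the existentially quantified heads of the source-to-target TGDs, and of $Q$ relativized to the terms of $\sigma$-facts. Up to equivalence for rank $r$, there are finitely many finite target structures with at most $\ell$ named elements. Fix a representative of each class. View $P_i$ as a structure on $\dom(P_i)\cup B_i$ with $B_i$ named. Replace it by its representative, keeping the named terms and making the others fresh.

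The pieces share only named terms, and each fact lies in one piece. So Duplicator's strategies on the pieces combine into a strategy on their unions. The new union is therefore a $Q$-free solution, and it consists of $m$ pieces of bounded size.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\noindent\textbf{Non-monotone queries.}
An ex-choice can supply both a function and the guards for unguarded rules. This lets us adapt the two-head automaton argument of \citet{LPP70}. In all the settings below, the source schema is a copy of the target schema, and the source-to-target TGDs copy each relation. We describe source instances by the target facts that they produce.

\begin{theorem}\label{thm:nonmono}
If $Q$ is not monotone, then $\SCERT(\Set,Q)$ is undecidable for some guarded setting $\Set$.
\end{theorem}
\begin{proof}
Take $\sigma$-instances $C\subseteq C'$ such that $C$ satisfies $Q$ and $C'$ does not. Let the constants $\bar d$ list $\dom(C')$, and let $C'(\bar u)$ be $C'$ with variables in place of $\bar d$. With $\rel{All}$ of arity six, the target TGDs are:
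\begin{align*}
\rel{Node}(x)&\to\exists a,y\;\rel{Cell}(x,a,y),\rel{Node}(y),\\
\rel{All}(\bar x)&\to\exists\bar y\;\rel{Link}(\bar x,\bar y),\rel{All}(\bar y),\\
\rel{All}(p,a,q,x,x',y),\rel{Conf}(p,x,y),\delta_1(p,a,q),\rel{Cell}(x,a,x')&\to\rel{Conf}(q,x',y),\\
\rel{All}(p,a,q,y,y',x),\rel{Conf}(p,x,y),\delta_2(p,a,q),\rel{Cell}(y,a,y')&\to\rel{Conf}(q,x,y'),\\
\rel{Conf}(p,x,y),\rel{Fin}(p)&\to\rel{Goal},\\
\rel{Goal},\rel{Big}(\bar u)&\to C'(\bar u).
\end{align*}

Given an instance $(u_i,v_i)_i$ of the Post correspondence problem, build a nondeterministic automaton with two one-way heads. It repeatedly picks $i$, reads $u_i$ with the first head, and reads $v_i$ with the second. After at least one round, it may read a new symbol $\#$ with each head and enter its final state. It can reach that state on an infinite word iff the word begins with $w\#$ for a solution word $w$, since both heads must stop at the first $\#$.

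The source instance lists the transitions of the two heads in $\delta_1$ and $\delta_2$, and the final state in $\rel{Fin}$. It also contains $C$, $\rel{Big}(\bar d)$, $\rel{Node}(s)$, $\rel{All}(s,\dots,s)$ and $\rel{Conf}(p_0,s,s)$, where $p_0$ is the initial state.

The $\sigma$-part of a supported solution is $C'$ if $\rel{Goal}$ is derived, and $C$ otherwise. In such a solution each node has exactly one $\rel{Cell}$ fact, so following these facts from $s$ spells an infinite word. By induction on derivations, each $\rel{Conf}$ fact is the image of a configuration reachable on that word. So $\rel{Goal}$ implies that a solution word exists.

Conversely, given a solution word $w$, choose $\rel{Cell}$ to be a path that spells $w\#$ and ends in a loop. Choose $\rel{Link}$ to cycle through all $6$-tuples of the finitely many constants involved. This gives a supported solution that contains $\rel{Goal}$.
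\end{proof}

\smallskip\noindent\textbf{Ladders.}
From now on $Q$ is monotone. Let $W\subseteq H$ and $y\in\dom(W)\setminus B$. We say that \emph{$W$ pins $y$ over $B$ in $H$} if $H+_KW$ satisfies $Q$ whenever
\[
\dom(W)\cap B\subseteq K\subseteq\dom(W)\setminus\{y\}.
\]
This remains true when $H$ is enlarged.

\begin{definition}[Ladder]
A \emph{$(k,w)$-ladder of length $n$} consists of a $Q$-free $\sigma$-instance $H$, distinct constants $r_1,\dots,r_k,a_1,\dots,a_n$, and instances $W_1,\dots,W_n\subseteq H$ with at most $w$ terms each. Each $W_i$ must pin $a_i$ over $\{r_1,\dots,r_k,a_1,\dots,a_{i-1}\}$ in $H$. The ladder is \emph{self-contained} if each $W_i$ does so already in $W_i$, and $H=\bigcup_iW_i$.
\end{definition}

\begin{lemma}\label{lem:ladder}
If $Q$ is not weakly locally finite, then for some $k$ and $w$ there are $(k,w)$-ladders of every length. If $Q$ is also a \UCQn, they can be taken self-contained.
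\end{lemma}
\begin{proof}
First suppose that $H$ is $Q$-free, that $W\subseteq H$, and that $H+_BW$ satisfies $Q$. Consider the pairs $(H',e)$ such that $H'\supseteq H$ is $Q$-free, and $e$ embeds $W$ in $H'$, fixing a set $K_e\supseteq\dom(W)\cap B$ and sending the other terms outside $\dom(H)\cup B$. The identity gives one such pair. Choose one with $K_e$ minimal. Since $H'$ cannot contain $H+_BW$, there is $y\in K_e\setminus B$. Then $e(W)$ pins $y$ over $B$ in $H'$. Otherwise, a $Q$-free instance $H'+_Ke(W)$ with $y\notin K$ would give a pair with a smaller fixed set.

Let $k$ and $w$ witness the failure of weak local finiteness, and take $J$ and $A$ for which $\ell=k+n$ fails. Pad $A$ with new constants to size $k$. Start from $H=J$ and $B=A$, and apply the previous paragraph $n$ times, each time adding $y$ to $B$. This gives a ladder.

Suppose now that every model of $Q$ contains one with at most $v$ terms. For each $i$, and each $K$ in the definition of pinning, some $D_K\subseteq H$ with at most $v$ terms satisfies $Q$ together with a fresh copy of $W_i$ over $K$. Put $G_i=W_i\cup\bigcup_KD_K$. If $K'$ is one of the sets to be considered for $G_i$, then $G_i+_{K'}G_i$ contains $D_K$ and a fresh copy of $W_i$ over $K$, where $K=K'\cap\dom(W_i)$. So $G_i$ pins $a_i$ in $G_i$, and it has at most $w+2^wv$ terms.
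\end{proof}

\smallskip\noindent\textbf{Walking along a ladder.}
Fix such $k$ and $w$. We give guarded TGDs under which, in a $Q$-free instance, every request for a successor of $a_{i-1}$ returns the same term. Thus a rule can traverse the ladder again while carrying other terms.

The \emph{template} $g_i$ of step $i$ is obtained from $W_i$ by replacing its terms with variables. Each $r_j$ becomes a variable of the same name, and $a_i$ becomes $y$. The terms among $a_1,\dots,a_{i-1}$ become the \emph{inputs} $b_1,b_2,\dots$, and the remaining terms become $z_1,z_2,\dots$. There are finitely many templates.

The \emph{description} of the ladder is a set of facts over the positions $0,\dots,n-1$. For each step $i$, it contains $\rel{Pos}(i-1)$ and $\rel{Op}_{g_i}(i-1)$. If the input $b_l$ of step $i$ stands for $a_j$, it also contains $\rel{At}_l(i-1,j-1)$, and $\rel{Go}_l(i-1,u)$ for $0\leq u<j-1$.

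Every relation outside $\sigma$, other than $\Fail$ and $\rel{Bad}$, has $k+1$ extra arguments $\bar c=(c,r_1,\dots,r_k)$, called the \emph{context}. We omit them when they are the same throughout a rule. Fix a model $C$ of $Q$, and write $C(\bar u)$ for $C$ with variables in place of its terms. We use the following guarded TGDs. There is one rule~\eqref{r1} for each template $g$, and one rule~\eqref{r2} for each pair of distinct $v,v'$ taken from the template variables and an extra symbol $*$.
\begin{align}
\Next(x,y),\rel{Op}_g(x)&\to\exists\bar b,\bar z\;\;g\wedge\textstyle\bigwedge_{v\text{ in }g}\Role_v(x,v)\wedge\bigwedge_l\Seek_l(x,b_l,c),\label{r1}\\
\Role_v(x,u),\Role_{v'}(x,u)&\to\Fail,\label{r2}\\
\Seek_l(x,b,u),\rel{Go}_l(x,u)&\to\exists u'\;\Next(u,u'),\Seek_l(x,b,u'),\label{r3}\\
\Seek_l(x,b,u),\rel{At}_l(x,u)&\to\Next(u,b),\label{r4}\\
\Fail,\rel{Bad}(\bar u)&\to C(\bar u).\label{r5}
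\end{align}

A ladder $\Lambda$ has an \emph{intended model} $[\Lambda]$. Its context is $(a_0,r_1,\dots,r_k)$, where $a_0$ is a new constant. It contains $H$, the description with $a_i$ in place of position $i$, and the following facts for each step $i$:
\begin{itemize}
\item $\Next(a_{i-1},a_i)$;
\item $\Role_v(a_{i-1},u)$ for each $u\in\dom(H)$, where $v$ is the variable of $u$ in $g_i$, or $*$ if $u\notin\dom(W_i)$;
\item $\Seek_l(a_{i-1},a_j,a_u)$ for $0\leq u<j$, whenever $b_l$ stands for $a_j$.
\end{itemize}
This instance satisfies \eqref{r1}--\eqref{r5} and does not contain $\Fail$.

\begin{lemma}\label{lem:walk}
Let $J$ be $Q$-free, satisfy \eqref{r1}--\eqref{r5}, and contain $\rel{Bad}(\bar d)$ for a tuple $\bar d$ of distinct constants. Let $\Lambda$ be a ladder of length $n>m$. Suppose that, in a context $\bar c$, there are terms $e_0=c,e_1,\dots,e_m$ such that $J$ contains $\Next(e_{i-1},e_i)$ for $1\leq i\leq m$, and all facts of the description over positions $0,\dots,m$, with $e_i$ in place of $i$. Suppose also that
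\begin{enumerate}
\item[(a)] $\Lambda$ is self-contained, or
\item[(b)] $J\supseteq[\Lambda]$, the context is that of $[\Lambda]$, and $e_i=a_i$ for all $i\leq m$.
\end{enumerate}
Then, for each $i\leq m$, there is at most one term $e$ with $\Next(e_i,e)\in J$ in that context.
\end{lemma}
\begin{proof}
By \eqref{r5}, $\Fail\notin J$. So by \eqref{r2}, each term has at most one role at $e_i$. We use induction on $i$.

Let $\Next(e_i,e)\in J$. Rule~\eqref{r1} gives a match $h$ of $g_{i+1}$ in $J$ with $h(y)=e$ that maps the variables $r_j$ to the context. Because of the roles, $h$ is injective. Suppose $b_l$ stands for $a_j$, so that $j\leq i$. By \eqref{r3} and the induction hypothesis, $J$ contains $\Seek_l(e_i,h(b_l),e_u)$ for $u=0,\dots,j-1$. By \eqref{r4}, it contains $\Next(e_{j-1},h(b_l))$. Hence $h(b_l)=e_j$.

In case (a), consider two successors of $e_i$, with matches $h$ and $h'$. Because of the roles, $h(v)=h'(v')$ implies $v=v'$. So the union of their images is isomorphic to $W_{i+1}+_KW_{i+1}$, where $K$ is the set on which they agree. This set contains the inputs and the terms $r_j$ of $W_{i+1}$. As $J$ is $Q$-free, it contains $a_{i+1}$, and the two successors are equal.

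In case (b), every term of $H$ already has a role at $e_i$. So each $h(v)$ is either the term that $v$ stands for, or a term outside $H$. Thus $H\cup h(g_{i+1})$ has the form $H+_KW_{i+1}$, and pinning gives $e=a_{i+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:weak} and Theorem~\ref{thm:upper} give $(2)\Rightarrow(3)\Rightarrow(1)$. Assume (1). By Theorem~\ref{thm:nonmono}, $Q$ is monotone. Suppose it is not weakly locally finite. Let $\Set$ have the target TGDs \eqref{r1}--\eqref{r5} and
\[
\rel{Walk}(p,x),\rel{Pos}(x)\to\exists y\;\Next(x,y),\rel{Walk}(p,y).
\]
Take a ladder $\Lambda$ of length $n$, and let $q=|[\Lambda]|$. Let $I$ consist of $[\Lambda]$, a fact $\rel{Bad}(\bar d)$ with distinct constants, and the facts $\rel{Walk}(p_j,a_0)$ for $q$ new constants $p_j$. Adding all the facts $\rel{Walk}(p_j,a_i)$ gives a $Q$-free solution. By Lemma~\ref{lem:walk}(b), every $Q$-free solution contains all these facts. So $|I|=2q+1$, while every counterexample has at least $nq$ facts. As $n$ is arbitrary, this contradicts (1).
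\end{proof}

\section{A Dichotomy for Connected Queries}\label{sec:dich}

So far the ladder came from the source. For undecidability, the TGDs must build longer and longer ladders themselves. They cannot guess the steps, and a given ladder may have no longer extension. We therefore use each ladder as working memory to compute a longer one, which is then built on new terms.

\begin{theorem}\label{thm:undec}
If $Q$ is a connected \UCQn{} that is not locally finite, then $\SCERT(\Set,Q)$ is undecidable for some guarded setting $\Set$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:weak} and~\ref{lem:ladder}, there are self-contained $(k,w)$-ladders of every length, for fixed $k$ and $w$. Those of length $n$ have $O(n)$ facts and can be recognized in polynomial time. So the lexicographically first one, $\Lambda_n$, can be computed in space polynomial in $n$.

\smallskip\emph{(The computation)}
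Fix a Turing machine $M$ whose sets of accepted and rejected words are recursively inseparable. On input $u$, a machine $M'$ works in phases $n=\max(2,|u|),\,\max(2,|u|)+1,\dots$. In phase $n$ it runs $M$ on $u$ for $n$ steps, and halts with the verdict of $M$ if there is one. Otherwise it computes $\Lambda_{n+1}$ and enters the next phase. Phase $n$ uses space polynomial in $n$.

A \emph{snapshot of width $n$} is an instance over the positions $0,\dots,n-1$, in a fixed schema $\tau$. It holds the description of $\Lambda_n$, the fact $\rel{Last}(n-1)$, and a phase-$n$ configuration of $M'$, with tape cells indexed by tuples of positions. It also holds the complement of each of these relations. From a snapshot, one can compute in polynomial time either the verdict or the next snapshot, whose width $n'$ is $n$ or $n+1$.

We use the theorem of \citet{Pap85}: on databases with a successor relation and its two endpoints, Datalog with negation on input relations expresses every polynomial-time query. Add to a snapshot the facts $\rel{First}(0)$ and $\Next(i-1,i)$ for $1\leq i\leq n$. Datalog rules can identify position $n$ and extend the stored complements to it. Hence a fixed negation-free program $\Pi$ computes the following over the positions $0,\dots,n$:
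\begin{itemize}
\item $\rel{Reject}$, if $M'$ rejects at this step, and $\rel{Continue}$, if it does not halt;
\item in the latter case, a relation $R'$ holding the next value of each $R\in\tau$, and the facts $\rel{More}(i)$ for $i+1<n'$.
\end{itemize}

\smallskip\emph{(The setting)}
Let the length of $\bar x$ and $\bar x'$ bound the arities in $\tau$ and the number of variables in each rule of $\Pi$. Write $\bar x[i/y]$ for $\bar x$ with $y$ in place $i$. Add the following guarded TGDs to \eqref{r1}--\eqref{r5}. There is one rule~\eqref{r8} for each rule $\varphi\to\alpha$ of $\Pi$, with its variables renamed into $\bar x$. The relation $\Cpy$ carries two contexts $\bar c$ and $\bar c'$, and the superscript $\mathrm{new}$ marks atoms in context $\bar c'$.
\begin{align}
\rel{Ctx}&\to\rel{First}(c),\Tup(c,\dots,c),\label{r6}\\
\Tup(\bar x),\rel{Pos}(x_i)&\to\exists y\;\Next(x_i,y),\Tup(\bar x[i/y]),\label{r7}\\
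\Tup(\bar x),\varphi&\to\alpha,\label{r8}\\
\rel{Reject}&\to\Fail,\label{r9}\\
\rel{Continue}&\to\exists\bar c'\;\rel{Ctx}^{\mathrm{new}},\Cpy(c,\dots,c;c',\dots,c'),\label{r10}\\
\Cpy(\bar x;\bar x'),\rel{More}(x_i)&\to\exists y,y'\;\Next(x_i,y),\Next^{\mathrm{new}}(x_i',y'),\Cpy(\bar x[i/y];\bar x'[i/y']),\label{r11}\\
\Cpy(\bar x;\bar x'),R'(x_1,\dots,x_a)&\to R^{\mathrm{new}}(x_1',\dots,x_a')\qquad(R\in\tau\text{ of arity }a).\label{r12}
\end{align}

A snapshot of width $n$ is \emph{present} in an instance if some context satisfies $\rel{Ctx}$ and has a $\Next$-path $e_0=c,e_1,\dots,e_{n-1}$ on which all facts of the snapshot hold. The source instance $I_u$ consists of $\rel{Bad}(\bar d)$ and the facts that make the first snapshot present, all on distinct constants. It is computable from $u$.

\smallskip\emph{(Acceptance)}
Suppose $M$ accepts $u$. For each of the finitely many snapshots of the run, take a separate copy of $[\Lambda_n]$, where $n$ is its width. The first copy uses the constants of the first snapshot in $I_u$. To each copy add $\rel{Ctx}$, the snapshot, $\rel{First}(a_0)$, all $\Tup$ facts over $a_0,\dots,a_n$, and the facts derived by $\Pi$. Between consecutive copies, add the $\Cpy$ facts that pair equal tuples of positions below $n'$. Finally add $\rel{Bad}(\bar d)$.

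All the TGDs are satisfied, and $\Fail$ does not occur. The $\sigma$-part is a disjoint union of $Q$-free instances. Since $Q$ is connected, this is a $Q$-free solution of $I_u$.

\smallskip\emph{(Rejection)}
Suppose $M$ rejects $u$, and let $J$ be a $Q$-free solution of $I_u$. We show that every snapshot of the run is present in $J$. The first one is. Suppose one of width $n$ is present on $e_0,\dots,e_{n-1}$. By Lemma~\ref{lem:walk}(a), each of these terms has at most one successor. So \eqref{r6} and \eqref{r7} give a successor $e_n$ of $e_{n-1}$, and all $\Tup$ facts over $e_0,\dots,e_n$. By \eqref{r8}, $J$ contains the image of every fact that $\Pi$ derives from the snapshot.

If $\rel{Continue}$ is among them, \eqref{r10} gives a context $\bar c'$. We show, by induction on $m<n'$, that this context has a $\Next$-path $e_0'=c',\dots,e_m'$ such that $\Cpy$ pairs all equal tuples of positions up to $m$. For $m=0$ this is \eqref{r10}. Given it for $m$, rule~\eqref{r12} transfers all facts of the next snapshot over those positions. By Lemma~\ref{lem:walk}(a), each of $e_0',\dots,e_m'$ has at most one successor. If $m+1<n'$, rule~\eqref{r11} then gives $e_{m+1}'$ and all the required $\Cpy$ facts, one increment at a time. For $m=n'-1$, rule~\eqref{r12} makes the next snapshot present.

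The last snapshot yields $\rel{Reject}$, and hence $\Fail$. By \eqref{r5}, $J$ satisfies $Q$, a contradiction.

\smallskip
A decision procedure for $\SCERT(\Set,Q)$ would thus separate the words that $M$ accepts from those that it rejects.
\end{proof}

\begin{corollary}\label{cor:dich}
Let $Q$ be a connected query that is stable or has prefix $\exists^*\forall^*$. If $Q$ is monotone and locally finite, then $\SCERT(\Set,Q)$ is in \textup{coNP} for every guarded setting $\Set$. Otherwise, it is undecidable for some guarded setting.
\end{corollary}
\begin{proof}
By Theorems~\ref{thm:upper}, \ref{thm:nonmono} and~\ref{thm:undec}, it suffices to show that $Q$ is a \UCQn{} when it is monotone. For stable $Q$ this is Theorem~\ref{thm:pres}. In a model of an $\exists^*\forall^*$ query, choose one fact for each existential witness. The subinstance induced by the terms of these facts is a model of bounded size.
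\end{proof}

\smallskip\noindent\textbf{Subgraph queries.}
Let $G$ be a finite connected graph with at least one edge. Let $Q_G$ ask whether the simple undirected graph underlying a binary relation has a subgraph, not necessarily induced, that is isomorphic to $G$. This is a connected \UCQn.

Let $T_G$ be the theory of the existentially complete graphs that omit $G$. In a model of $T_G$, a vertex is \emph{algebraic} over $A$ if it is one of finitely many solutions of an existential formula with parameters in $A$. \citet[Theorems~1 and~3]{CSS99} proved that the countable models of $T_G$ are existentially complete, and that $T_G$ is $\aleph_0$-categorical iff, in its models, only finitely many vertices are algebraic over each finite set. In that case there is a universal countable $G$-free graph.

\begin{corollary}\label{cor:graphs}
If $T_G$ is $\aleph_0$-categorical, then $\SCERT(\Set,Q_G)$ is in \textup{coNP} for every guarded setting $\Set$. Otherwise, it is undecidable for some guarded setting.
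\end{corollary}
\begin{proof}
We show that $Q_G$ is locally finite iff $T_G$ is $\aleph_0$-categorical. We identify instances with their graphs.

Suppose $T_G$ has a unique countable model $\mathfrak M$. Every finite $G$-free graph $J$ embeds in $\mathfrak M$. The set $B$ of vertices algebraic over $A\subseteq\dom(J)$ has size bounded in terms of $|A|$, and its pointwise stabilizer has only infinite orbits outside $B$. By Neumann's separation lemma, an automorphism fixing $B$ moves $\dom(J)\setminus B$ off $\dom(J)$. So $J+_BJ$ embeds in $\mathfrak M$ and is $G$-free.

Conversely, let $Q_G$ be locally finite, and let $\ell$ be the bound for $|A|$. Suppose $\ell+1$ vertices of a countable model $\mathfrak M$ are algebraic over $A$. Let $J$ be a finite induced subgraph that contains $A$, these vertices, and witnesses for their formulas. Exhaust $\mathfrak M$ by an increasing sequence of finite induced subgraphs containing $J$, and take a set $B$ for each of them. Infinitely many of these sets have the same intersection $B_0$ with $\dom(J)$. So $\mathfrak M+_{B_0}J$ is $G$-free. One of the $\ell+1$ vertices is outside $B_0$, and its fresh copy is an additional solution of its formula. This contradicts existential completeness.
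\end{proof}

The first case includes cliques, paths, and the bow-tie, which consists of two triangles sharing a vertex~\citep{CSS99}. The second includes every $2$-connected graph that is not complete~\citep{FK97}. It also includes every tree other than a path with at most one further edge attached~\citep{CS07}.

\section{Related Work and Open Questions}

\citet{FKMP05} placed \UCQn s in coNP for weakly-acyclic settings, and \citet{CGMT23} did so for all first-order queries under the supported semantics. Without acyclicity, guarded rules admit positive queries~\citep{CGK13,BGO14}, and under the classical semantics also queries whose negations and inequalities are guarded~\citep{BCS15}. Unguarded ones lead to undecidability. This is known for one functional relation in the guarded fragment~\citep{Gra99}, and for various queries over light description logics~\citep{Rosati07,GIKK15,MO26}. Those lower bounds use queries designed for the reduction, often with weaker rules than ours. Here the query is given, and the rules are built from it. \citet{HLPW20} take the opposite view, and classify guarded ontologies while the positive query varies.

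The idea of attaching fresh pieces until existential types determine first-order types is due to \citet{Ros08}. His construction may copy any piece, since homomorphisms do not count. Our proof adds the exact matching of rare terms (Lemma~\ref{lem:rare}), and uses one finite layer for each round of the game (Lemma~\ref{lem:ext}). \citet{ADG08} recover preservation under extensions by restricting the class of structures. Theorem~\ref{thm:pres} instead holds on all finite instances, and shows that instability is the only way in which a monotone query can fail to be a \UCQn.

Algebraic closure for forbidden subgraphs, and its relation to gluing copies over a closed set, come from \citet{CSS99}. Ladders are close to the rigid chains that \citet{FK97} use to rule out universal graphs. Representing each machine configuration by a fresh term follows the lower bounds for weakly guarded rules of \citet{CGK13}.

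Theorem~\ref{thm:main} covers all Boolean constant-free queries, but Corollary~\ref{cor:dich} does not. Two kinds of monotone queries remain: the unstable ones, and the disconnected \UCQn s that are not locally finite. For these we have proved that linear counterexamples fail, and we leave decidability open. The constant in Theorem~\ref{thm:upper} depends on the setting and the query, and our proof does not compute it. It would also be useful to know the corresponding class of queries for inclusion dependencies, where the constructions of Section~\ref{sec:lower} are not available.

\begin{thebibliography}{99}\small

\bibitem[Ajtai and Gurevich(1994)]{AG94}
Ajtai, M. and Gurevich, Y. 1994. Datalog vs first-order logic. \emph{J. Comput. Syst. Sci.} 49, 3, 562--588.

\bibitem[Atserias et~al.(2008)]{ADG08}
Atserias, A., Dawar, A., and Grohe, M. 2008. Preservation under extensions on well-behaved finite structures. \emph{SIAM J. Comput.} 38, 4, 1364--1381.

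\bibitem[Baget et~al.(2011)]{BLMS11}
Baget, J.-F., Lecl\`ere, M., Mugnier, M.-L., and Salvat, E. 2011. On rules with existential variables: Walking the decidability line. \emph{Artif. Intell.} 175, 1620--1654.

\bibitem[B\'ar\'any et~al.(2014)]{BGO14}
B\'ar\'any, V., Gottlob, G., and Otto, M. 2014. Querying the guarded fragment. \emph{Log. Methods Comput. Sci.} 10, 2.

\bibitem[B\'ar\'any et~al.(2015)]{BCS15}
B\'ar\'any, V., ten Cate, B., and Segoufin, L. 2015. Guarded negation. \emph{J. ACM} 62, 3.

\bibitem[Calautti et~al.(2023)]{CGMT23}
Calautti, M., Greco, S., Molinaro, C., and Trubitsyna, I. 2023. Querying data exchange settings beyond positive queries. arXiv:2307.03071.

\bibitem[Cal\`i et~al.(2013)]{CGK13}
Cal\`i, A., Gottlob, G., and Kifer, M. 2013. Taming the infinite chase: Query answering under expressive relational constraints. \emph{J. Artif. Intell. Res.} 48, 115--174.

\bibitem[Cherlin and Shelah(2007)]{CS07}
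Cherlin, G. and Shelah, S. 2007. Universal graphs with a forbidden subtree. \emph{J. Comb. Theory B} 97, 293--333.

\bibitem[Cherlin et~al.(1999)]{CSS99}
Cherlin, G., Shelah, S., and Shi, N. 1999. Universal graphs with forbidden subgraphs and algebraic closure. \emph{Adv. Appl. Math.} 22, 454--491.

\bibitem[Fagin et~al.(2005)]{FKMP05}
Fagin, R., Kolaitis, P.~G., Miller, R.~J., and Popa, L. 2005. Data exchange: Semantics and query answering. \emph{Theor. Comput. Sci.} 336, 1, 89--124.

\bibitem[F\"uredi and Komj\'ath(1997)]{FK97}
F\"uredi, Z. and Komj\'ath, P. 1997. On the existence of countable universal graphs. \emph{J. Graph Theory} 25, 53--58.

\bibitem[Gr\"adel(1999)]{Gra99}
Gr\"adel, E. 1999. On the restraining power of guards. \emph{J. Symb. Log.} 64, 4, 1719--1742.

\bibitem[Guti\'errez-Basulto et~al.(2015)]{GIKK15}
Guti\'errez-Basulto, V., Ib\'a\~nez-Garc\'ia, Y., Kontchakov, R., and Kostylev, E.~V. 2015. Queries with negation and inequalities over lightweight ontologies. \emph{J. Web Semant.} 35, 184--202.

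\bibitem[Hernich(2011)]{Her11}
Hernich, A. 2011. Answering non-monotonic queries in relational data exchange. \emph{Log. Methods Comput. Sci.} 7, 3.

\bibitem[Hernich et~al.(2011)]{HLS11}
Hernich, A., Libkin, L., and Schweikardt, N. 2011. Closed world data exchange. \emph{ACM Trans. Database Syst.} 36, 2.

\bibitem[Hernich et~al.(2020)]{HLPW20}
Hernich, A., Lutz, C., Papacchini, F., and Wolter, F. 2020. Dichotomies in ontology-mediated querying with the guarded fragment. \emph{ACM Trans. Comput. Log.} 21, 3.

\bibitem[Luckham et~al.(1970)]{LPP70}
Luckham, D.~C., Park, D.~M.~R., and Paterson, M.~S. 1970. On formalised computer programs. \emph{J. Comput. Syst. Sci.} 4, 3, 220--249.

\bibitem[Marcinkowski and Ostropolski-Nalewaja(2026)]{MO26}
Marcinkowski, J. and Ostropolski-Nalewaja, P. 2026. Someone slept in my bed! On the entailment problem for conjunctive queries with safe negation over DL-Lite$_{core}$ knowledge bases. arXiv:2607.05336.

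\bibitem[Papadimitriou(1985)]{Pap85}
Papadimitriou, C.~H. 1985. A note on the expressive power of Prolog. \emph{Bull. EATCS} 26, 21--23.

\bibitem[Rosati(2007)]{Rosati07}
Rosati, R. 2007. The limits of querying ontologies. In \emph{Proc. ICDT}, 164--178.

\bibitem[Rossman(2008)]{Ros08}
Rossman, B. 2008. Homomorphism preservation theorems. \emph{J. ACM} 55, 3.

\bibitem[Tait(1959)]{Tait59}
Tait, W.~W. 1959. A counterexample to a conjecture of Scott and Suppes. \emph{J. Symb. Log.} 24, 1, 15--16.

\end{thebibliography}
\end{document}
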